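# A Complexity Trichotomy for Minimal Entailment with Varying Atoms in Finite-Valued Logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimal entailment draws conclusions from those models of a theory in which abnormal truth values, such as "both true and false", are avoided as far as possible. Geibinger and Tompits gave a sequent calculus for it over every finite-valued logic and every set of abnormal values. In this paper, we determine its complexity for every such logic and set. We allow non-minimised atoms to vary, as their sequents do, and we allow Boolean combinations of truth-value statements as conclusions. The problem is then always coNP-complete, $\Theta_2^p$-complete, or $\Pi_2^p$-complete, and the case can be decided from the truth tables. Outside the hardest case, minimality of a model can be tested in polynomial time once the possible values of each single atom are known. Unless the polynomial hierarchy collapses, this identifies the logics that have polynomial-size proofs when sequents and anti-sequents of monotonic logics are taken as given. The trichotomy extends to fixed atoms, and to total preorders on the truth values if premisses may bound the values of atoms.

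## 1 Introduction

A paraconsistent logic tolerates contradictions, usually at the price of classical inferences that are harmless in consistent situations. Priest [17] and Arieli and Avron [1] recover many of these inferences by considering only minimally inconsistent models. The resulting relations are nonmonotonic, and they resemble circumscription.

Geibinger and Tompits [13] treat such relations uniformly. Given any finite-valued logic and any set $\mathcal I$ of truth values to be minimised, they construct a calculus in the style of Bonatti and Olivetti [5]. It has three layers: a sequent calculus for the underlying logic, a rejection calculus for that logic, and rules for minimality that distinguish cases on the minimised atoms. The last layer may generate exponentially many cases. This raises the question of which logics require such an effort.

In this paper, we answer the question by a complexity classification. We consider minimal entailment with varying atoms and Boolean conclusions, and show that every finite-valued logic is of one of three kinds (Theorem 3.1):

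1. Minimal entailment reduces to classical validity, and is coNP-complete.
2. It reduces to classical validity once the two monotonic layers have determined the possible values of each atom, and is $\Theta_2^p$-complete.
3. It simulates classical circumscription, and is $\Pi_2^p$-complete.

The kinds are described by decidable conditions, and all three occur with three truth values. We prove a second trichotomy for the case in which atoms may also be held fixed (Theorem 4.1).

As for earlier work, classical circumscription is $\Pi_2^p$-complete by a result of Eiter and Gottlob [12], and particular paraconsistent relations were analysed by Coste-Marquis and Marquis [10]. Two-valued fragments were classified by Kirousis and Kolaitis [14], Nordh [15], Durand, Hermann, and Nordh [11], and Thomas [19]. For larger domains, Nordh and Jonsson [16] introduced an algebraic approach and proved dichotomies for three values. Wrona obtained partial classifications for linearly ordered domains [20] and a complete one for conservative constraint languages [21].

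Our results restrict neither the number of values nor the connectives, and they cover nested formulas as well as constraints. They also allow different values to be equally normal, as truth and falsity are under minimal inconsistency. Such ties are what produces the second kind. On the other hand, several of the cited works separate P from coNP for clausal conclusions, or dispense with varying atoms. We do not do the former, and we do the latter only under an additional hypothesis (Corollary 5.1).

We use the dichotomy theorem of Bulatov [6] and Zhuk [22] for constraint satisfaction problems (CSPs). It cannot be applied directly, since satisfiability may be NP-complete in logics of all three kinds. The main step is to show that, outside the third kind, the models of a theory supply operations under which the search for a better model becomes tractable.

Section 2 collects the background, and Section 3 proves the trichotomy. Section 4 adds fixed atoms. Section 5 contains the consequences for calculi and concrete logics, and Section 6 concludes.

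## 2 Preliminaries

**Finite-Valued Logics.** A *logic* $\mathcal L$ consists of a finite set $V$ of at least two truth values, finitely many connectives interpreted by operations on $V$, and finitely many relations on $V$. Formulas are built from atoms by the connectives. A *premiss* has the form $\rho(\varphi_1,\dots,\varphi_k)$, where $\rho$ is one of the relations and the $\varphi_i$ are formulas. Some relations may be restricted to atomic arguments. A *theory* is a finite set of premisses. An *interpretation* assigns values to the finitely many atoms under consideration, and it is a *model* of a theory if it satisfies all its premisses.

An ordinary finite-valued logic has one relation, its set of designated values. A finite constraint language is a logic without connectives.

**Minimal Entailment.** Fix a total preorder $\preceq$ on $V$, with strict part $\prec$. The principal case is given by a set $\mathcal I\subseteq V$, where $b\prec a$ means $b\notin\mathcal I$ and $a\in\mathcal I$. For a set $\Theta$ of atoms, write $r\le s$ if $r(p)\preceq s(p)$ for all $p\in\Theta$. A model $s$ of $\Gamma$ is *$\Theta$-minimal* if every model $r\le s$ of $\Gamma$ satisfies $s\le r$. The atoms outside $\Theta$ *vary*.

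**Definition 2.1.** An instance of $\mathrm{MIN}(\mathcal L)$ consists of a theory $\Gamma$, a set $\Theta$ of atoms, and a Boolean combination $\psi$ of statements "$\varphi$ has value $a$". The question is whether every $\Theta$-minimal model of $\Gamma$ satisfies $\psi$.

Throughout, the *bounds* $p\preceq a$, for atoms $p$, are included among the premisses. In the principal case, this does not affect the complexity. A non-trivial bound then says $p\notin\mathcal I$, and it can be removed by adding $p$ to $\Theta$ and replacing $\psi$ by $(p\notin\mathcal I)\to\psi$. For other preorders, the availability of bounds is an assumption.

Clearly, $\mathrm{MIN}(\mathcal L)$ is in $\Pi_2^p$. It is coNP-hard already for $\Gamma=\Theta=\emptyset$. The class $\Theta_2^p$ consists of the problems solvable in polynomial time with logarithmically many NP queries. Evaluating a Boolean combination of statements "the 3-CNF $K_i$ is satisfiable" is $\Theta_2^p$-complete [9]. All reductions are polynomial-time many-one reductions.

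**Polymorphisms.** An operation $f:V^m\to V$ is a *polymorphism* if, applied atomwise to any $m$ models of a premiss, it yields a model of that premiss. The polymorphisms form a *clone* $\mathcal P$, i.e., they include the projections and are closed under composition. Since bounds are premisses, every $f\in\mathcal P$ satisfies
$$f(a_1,\dots,a_m)\preceq\max(a_1,\dots,a_m).\tag{1}$$
The following construction is standard.

**Lemma 2.1.** *For each $m$, one can compute a theory $T_m$ with atoms indexed by $V^m$ whose models are exactly the tables of the $m$-ary polymorphisms.*

*Proof.* Take the premisses in these atoms that are satisfied by all $m$ projections. Up to equivalence there are finitely many, and they are found by generating the truth functions of formulas in these atoms. A polymorphism results from applying itself to the projections, so it is a model.

Conversely, let $f$ be a model of $T_m$, and let $r_1,\dots,r_m$ satisfy some premiss. Replace each atom $p$ in that premiss by the atom with index $(r_1(p),\dots,r_m(p))$. The result is satisfied by the projections, and hence by $f$. So $f(r_1,\dots,r_m)$ satisfies the original premiss. ∎

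**Selectors.** For $\sigma:\{1,\dots,m\}\to\{1,\dots,n\}$, the *minor* $f^\sigma$ of an $m$-ary $f$ is given by $f^\sigma(x_1,\dots,x_n)=f(x_{\sigma(1)},\dots,x_{\sigma(m)})$. A *selector* on a minor-closed set of operations assigns to each member $f$ an argument position $\xi(f)$ such that
$$\xi(f^\sigma)=\sigma(\xi(f)).$$
Selectors are the minion homomorphisms to projections of [2]. We also consider operations $f(x_1,\dots,x_m;w)$ with a *parameter* $w$. Arities, minors, and selectors then refer only to the $x_i$.

An operation $h$ is *idempotent* if $h(x,\dots,x)=x$. The next lemma is a form of an argument due to Taylor [18].

**Lemma 2.2.** *Let $\xi$ be a selector on $\mathcal M$, and let $\mathcal M$ be closed under substituting members of an idempotent clone $\mathcal A$ for the $x_i$. For binary $f\in\mathcal M$, the map $\xi_f(h)=\xi(f(h,h))$ is a selector on $\mathcal A$, and all binary $h_1,h_2\in\mathcal A$ satisfy*
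$$\xi(f(h_1,h_2))=\xi_f(h_{\xi(f)}).$$
*If $\mathcal M=\mathcal A$, then $\xi_f=\xi$.*

*Proof.* The first and last assertions are immediate. By idempotence, both $h_1$ and $h_2$ are minors of $h=h_1(h_2(x_1,x_2),h_2(x_3,x_4))$. Consider $f(h(\bar x),h(\bar y))$, which has two blocks of four variables. Identifying the variables within each block shows that the selected variable lies in block $\xi(f)$. Identifying $\bar x$ with $\bar y$ shows that its position in that block is $\xi_f(h)$. Passing to the minor $f(h_1,h_2)$ gives the equation. ∎

**Cores and Cyclic Operations.** Let $\mathcal C$ be a clone on a finite set. Choose a unary $e\in\mathcal C$ whose image $M$ is as small as possible. Replacing $e$ by a power, we may assume that $e$ fixes $M$ pointwise. By minimality, $e\circ g$ permutes $M$ for every unary $g\in\mathcal C$.

For $f\in\mathcal C$, let $\gamma_f$ be the permutation $x\mapsto e(f(x,\dots,x))$ of $M$, and put
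$$f^\circ=\gamma_f^{-1}\circ e\circ f|_M.$$
As $\gamma_f^{-1}$ is a power of $\gamma_f$, these operations are exactly the idempotent operations on $M$ that are restrictions of members of $\mathcal C$. They form a clone $\mathcal C^\circ$. Each $h\in\mathcal C^\circ$ yields $h^e=h(e(x_1),\dots,e(x_m))\in\mathcal C$. Both $f\mapsto f^\circ$ and $h\mapsto h^e$ commute with minors.

Fix a prime $\ell>|V|$. We call $g$ *cyclic* if it is $\ell$-ary and satisfies $g(x_1,\dots,x_\ell)=g(x_2,\dots,x_\ell,x_1)$. Idempotence is not required. We rely on two known results.

**Proposition 2.1** (Barto and Kozik [3], with Bulatov and Jeavons [8]; see also [4]). *Let $\mathcal A$ be an idempotent clone without a cyclic operation on a non-empty set $M$ with $|M|<\ell$. Then there are a set $U\subseteq M$ closed under $\mathcal A$ and a surjection $\chi:U\to\{1,2\}$ such that each $f\in\mathcal A$ has a position $i$ with $\chi(f(u_1,\dots,u_m))=\chi(u_i)$ for all $u_1,\dots,u_m\in U$.*

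**Proposition 2.2** (Bulatov [6], Zhuk [22]). *If finitely many relations on a finite set are preserved by a common cyclic operation, then their CSP is solvable in polynomial time.*

## 3 A Trichotomy for General Minimal Entailment

We first state the classification. We then prove the upper bounds, and afterwards the lower bounds.

**Definition 3.1.** A binary operation $t$ is *descending* if $t(u,v)\preceq u$ for all $u,v$. We consider the following conditions on $\mathcal L$.

- **(Cyc)** For all $b\prec a$, there is a polymorphism $g(x_1,\dots,x_\ell;w)$, cyclic in the $x_i$, with $g(b,\dots,b;a)\prec a$.
- **(Sel)** There is a selector $\xi$ on $\mathcal P$ with $\xi(t)=1$ for every descending $t\in\mathcal P$.

Intuitively, (Cyc) says that one known model, placed in the parameter, makes the search for a better model tractable. A selector, on the other hand, reads classical truth values from models. A descending $t$ with $\xi(t)=2$ would combine the normality of one model with the classical information in another. Condition (Sel) says that, for some selector, this cannot be done.

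**Theorem 3.1 (Trichotomy).** *For every logic $\mathcal L$ and every total preorder on its truth values, with bounds among the premisses, exactly one of the following holds:*

1. *(Cyc) holds, and $\mathrm{MIN}(\mathcal L)$ is coNP-complete.*
2. *Neither (Cyc) nor (Sel) holds, and $\mathrm{MIN}(\mathcal L)$ is $\Theta_2^p$-complete.*
3. *(Sel) holds, and $\mathrm{MIN}(\mathcal L)$ is $\Pi_2^p$-complete.*

*It is decidable which case applies. For conclusions of the form $z\prec a$ with $z\in\Theta$, the problem remains NP-hard in case 2 and $\Pi_2^p$-hard in case 3.*

### Upper Bounds

The *sections* of a binary operation $t$ on a set $D$ are the maps $t(\cdot,u)$ for $u\in D$.

**Lemma 3.1.** *Let $\mathcal C$ be a clone without a cyclic operation on a non-empty set $D$ with $|D|<\ell$. Then $\mathcal C$ has a selector $\xi$ such that $\xi(t)=1$ for every binary $t\in\mathcal C$ whose sections all belong to $\mathcal C$.*

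*Proof.* The clone $\mathcal C^\circ$ has no cyclic member $h$, since $h^e$ would be cyclic. Take $U$ and $\chi$ from Proposition 2.1, and let $\xi(f)$ be the position belonging to $f^\circ$. This position is unique because $\chi$ is surjective, so $\xi$ is a selector.

Suppose that the sections of $t$ belong to $\mathcal C$, and let $u\in U$. Then $t^\circ(\cdot,u)$ permutes $M$. It maps $U$ into $U$, and hence onto $U$. If $\xi(t)=2$, then $\chi$ is constant on this image, a contradiction. ∎

The next lemma uses a standard composition of cyclic operations.

**Lemma 3.2.** *Let $\mathcal C$ be a clone of coordinatewise operations on a finite product of non-empty sets. If the clone induced on each factor has a cyclic member, then so does $\mathcal C$.*

*Proof.* Let $g,g'\in\mathcal C$ be $\ell$-ary, and let $\sigma$ denote the cyclic shift. The operation $g'(g(\bar x),g(\sigma\bar x),\dots,g(\sigma^{\ell-1}\bar x))$ is cyclic on every factor on which $g$ or $g'$ is cyclic. Iterate over the factors. ∎

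**Definition 3.2.** A *$\Gamma$-polynomial* is an operation on interpretations of the form
$$g(r_1,\dots,r_m)=f(r_1,\dots,r_m,s_1,\dots,s_k),$$
where $f\in\mathcal P$, $k\ge0$, and the $s_i$ are models of $\Gamma$. Its action at an atom $p$ is denoted by $g_p$.

A *box* is a product $D=\prod_pD_p$ of non-empty subsets of $V$. The $\Gamma$-polynomials preserving $D$ form a clone $\mathcal C(D)$ on $D$, which induces a clone $\mathcal C(D)_p$ on each $D_p$. The box is *cyclic* if $\mathcal C(D)$ has a cyclic member.

Proposition 2.2 does not immediately apply to a cyclic box. Premisses have unbounded arity, and polymorphisms need not commute with the connectives. (A related issue arises for constraints given by automata [7].) The following lemma closes this gap.

**Lemma 3.3.** *There is a polynomial-time algorithm which, given $\Gamma$ and a box $D$, correctly decides whether $\Gamma$ has a model in $D$ whenever $D$ is cyclic.*

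*Proof.* Consider all algebras with at most $2^{|V|}$ elements and a single operation, which is cyclic. Let $F$ be the free algebra over $V$ in the variety they generate. There are finitely many such algebras up to isomorphism, so $F$ is finite. Its operation is cyclic, and every map from $V$ into one of these algebras extends to a homomorphism from $F$.

Form a CSP instance with one variable for each atom, and one for each non-root node in the syntax tree of each premiss. Its constraints are as follows:

- a leaf labelled $p$ is related to the atom $p$ by $\{(a,a):a\in D_p\}$;
- a connective node is related to its children by the graph of the connective;
- the children of a root $\rho$ satisfy $\rho$.

Replace each of these relations by the subuniverse it generates in the corresponding power of $F$. The algorithm accepts iff the resulting instance is solvable. By Proposition 2.2, this takes polynomial time. A model in $D$ clearly gives a solution.

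Conversely, suppose that there is a solution, and let $g\in\mathcal C(D)$ be cyclic. Fix a premiss. An *assignment* gives each leaf labelled by an atom $p$ a value in $D_p$, where different occurrences of $p$ are treated independently. Let $G$ be the set of assignments making the premiss true. Then $G$ is closed under $g$. Indeed, renaming the occurrences apart gives another premiss, and the models used as parameters of $g$ induce models of it.

For a non-root node $\nu$, let $\Lambda_\nu$ be the set of assignments to the atom leaves in its subtree. Each assignment $\kappa$ to the remaining atom leaves defines a set $\{\lambda\in\Lambda_\nu:(\lambda,\kappa)\in G\}$. Call $\Lambda_\nu$ and all intersections of such sets *closed*, and let $\mathrm{cl}$ be the associated closure operator. Membership of $\lambda$ in a closed set depends only on the value that $\lambda$ gives to $\nu$. So there are at most $2^{|V|}$ closed sets. They form an algebra $B_\nu$ under the cyclic operation
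$$(S_1,\dots,S_\ell)\mapsto\mathrm{cl}\,\{g(\lambda_1,\dots,\lambda_\ell):\lambda_j\in S_j\}.$$

Map $a\in V$ to the closure of the set of all $\lambda$ giving $\nu$ the value $a$, and extend this to a homomorphism $F\to B_\nu$. For each atom $p$, likewise extend a retraction $V\to D_p$ to a homomorphism $F\to(D_p,g_p)$, using the same one for all premisses. Applied to the solution, these homomorphisms give closed sets $S_\nu$ and an interpretation $r\in D$. For the root $\nu$, put $S_\nu=G$. We claim:

- (a) $r(p)\in S_\nu$ if $\nu$ is a leaf labelled $p$;
- (b) $S_{\nu_1}\times\dots\times S_{\nu_k}\subseteq S_\nu$ for every other node $\nu$ with children $\nu_1,\dots,\nu_k$, where $k\ge0$.

It suffices to check that each condition holds for the images of the generating tuples and is preserved by the operations. For (a), this is immediate. For (b), both facts are immediate before the sets at the children are replaced by their closures. At the root, they use that $G$ is closed under $g$.

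Taking these closures preserves the inclusion. For, if $S$ is closed (or is $G$) and all components but the $i$-th are fixed, then the $i$-th components completing them to a member of $S$ form a closed set. So the factors may be closed one at a time. This proves the claim.

By induction on the tree, the assignment induced by $r$ belongs to every $S_\nu$, and finally to $G$. As the premiss was arbitrary, $r$ is a model of $\Gamma$. ∎

We can now prove the main structural result.

**Theorem 3.2.** *Suppose that (Sel) fails. Let $E_p$ be the set of values that $p$ takes in models of $\Gamma$. Then every box of the form $D_p=\{u\in E_p:u\preceq a_p\}$ is cyclic. Hence, given the sets $E_p$, the $\Theta$-minimality of a model of $\Gamma$ is decidable in polynomial time.*

*Proof.* Polymorphisms preserve each $E_p$, and by (1) they preserve $D$. Suppose that $\mathcal C(D)_p$ has no cyclic member. Take its selector from Lemma 3.1. By restricting polymorphisms to $D_p$, we obtain a selector $\xi$ on $\mathcal P$.

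Let $t\in\mathcal P$ be descending, and let $u\in D_p$. Choose a model $r$ with $r(p)=u$. The polynomial $t(\cdot,r)$ preserves every $E_q$, and it preserves all bounds because $t$ is descending. So it belongs to $\mathcal C(D)$, even though $r$ need not lie in $D$. Its action at $p$ is $t(\cdot,u)$. Thus all sections of $t$ on $D_p$ belong to $\mathcal C(D)_p$, and $\xi(t)=1$. This establishes (Sel), a contradiction. By Lemma 3.2, $D$ is cyclic.

For the last assertion, let $s$ be a model. For $z\in\Theta$ and $b\prec s(z)$, put $a_z=b$, put $a_p=s(p)$ for the other $p\in\Theta$, and let $a_p$ be maximal for $p\notin\Theta$. Then $s$ is non-minimal iff one of the resulting products contains a model. Discard the products with an empty factor, and apply Lemma 3.3 to the others. ∎

**Lemma 3.4.** *If (Sel) fails, then $\mathrm{MIN}(\mathcal L)$ is in $\Theta_2^p$.*

*Proof.* We use the usual counting argument. There are polynomially many statements $a\in E_p$, each in NP. Determine the number $k$ of true ones by binary search. Then ask one further NP query: are there witnesses for $k$ of these statements, together with a model that falsifies $\psi$ and passes the test of Theorem 3.2? Any such witnesses determine all sets $E_p$ correctly. ∎

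To treat (Cyc), we need some further notation. Fix $a\in V$. For $b,b'\prec a$, write $b\to b'$ if $b'=\gamma(b,a)$ for some binary $\gamma\in\mathcal P$. This relation is reflexive and transitive. Call $(b,a)$ *stable* if $b\prec a$ and $b\to b'$ always implies $b'\to b$. By finiteness, every $b\prec a$ leads to some $b'$ with $(b',a)$ stable.

If $r\le s$ are models, then $\gamma(r,s)$ is a model, and $\gamma(r,s)\le s$ by (1). We therefore have:

> (∗) A model $s$ is non-minimal iff there are $z\in\Theta$, a stable pair $(b,s(z))$, and a model $r\le s$ with $r(z)=b$.

For $b\prec a$, put
$$\mathcal M_{b,a}=\{f(\bar x;w)\in\mathcal P: f(b,\dots,b;a)\prec a\}.$$
If $(b,a)$ is stable, choose for each $b'$ with $b\to b'$ some $\delta_{b'}\in\mathcal P$ with $\delta_{b'}(b',a)=b$. For $f\in\mathcal M_{b,a}$, define
$$f^\sharp(\bar x;w)=\delta_{b'}(f(\bar x;w),w),\qquad\text{where }b'=f(b,\dots,b;a).$$
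Then $f^\sharp(b,\dots,b;a)=b$, and $f\mapsto f^\sharp$ commutes with minors.

**Lemma 3.5.** *If (Cyc) holds, then $\mathrm{MIN}(\mathcal L)$ is in coNP.*

*Proof.* Let $s$, $z$, and $b$ be as in (∗). Put $D_z=\{b\}$, put $D_p=\{u:u\preceq s(p)\}$ for the other $p\in\Theta$, and put $D_p=V$ otherwise. Let $g$ witness (Cyc) for $(b,s(z))$. The polynomial $g^\sharp(r_1,\dots,r_\ell;s)$ is cyclic and preserves $D$. By Lemma 3.3, minimality is thus decidable in polynomial time. So a minimal model falsifying $\psi$ can be guessed and verified. ∎

### Lower Bounds

We use the encoding of clauses by tables familiar from [2]. Denote the classical truth values by $1$ (false) and $2$ (true), and let $K$ be a 3-CNF without empty clauses.

For each variable $v$, take a copy of $T_2$ and call its table $f_v$. For each clause $c$, list the satisfying assignments $\alpha_1,\dots,\alpha_m$ to its variables, and take a copy of $T_m$ with table $f_c$. For each $v$ occurring in $c$, identify atoms so as to enforce
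$$f_v(x_1,x_2)=f_c(x_{\alpha_1(v)},\dots,x_{\alpha_m(v)}).$$
Call the resulting theory $\Gamma_K$. Define $\Gamma'_K$ in the same way, but give every table an additional parameter $w$, and also enforce that $f_v(x,x;w)$ is the same for all $v$. Since $m\le8$, both theories are computable in polynomial time. They have two properties:

- **(P1)** Each satisfying assignment $\alpha$ of $K$ gives a model $s_\alpha$ whose tables are projections, with $f_v=x_{\alpha(v)}$.
- **(P2)** If the tables of a model lie in the domain of a selector $\xi$, then $v\mapsto\xi(f_v)$ satisfies $K$. Indeed, on a clause $c$ it agrees with $\alpha_{\xi(f_c)}$.

**Lemma 3.6.** *If (Cyc) fails, then $\mathrm{MIN}(\mathcal L)$ is $\Theta_2^p$-hard, and it is NP-hard for conclusions $z\prec a$ with $\Theta=\{z\}$.*

*Proof.* Let (Cyc) fail for $(b_0,a)$, and choose $b=\gamma(b_0,a)$ with $(b,a)$ stable. It also fails for $(b,a)$, since a witness $g$ for this pair would give the witness $g(\gamma(x_1,w),\dots,\gamma(x_\ell,w);w)$ for $(b_0,a)$.

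The polymorphisms $f(\bar x;w)$ with $f(b,\dots,b;a)=b$ form a clone of coordinatewise operations on $V^V$, with one coordinate for each value of $w$. This clone has no cyclic member. By Lemmas 3.2 and 3.1, the clone induced on some coordinate has a selector. Composing it with $f\mapsto f^\sharp$ gives a selector on $\mathcal M_{b,a}$.

Let $z$ be the atom of $\Gamma'_K$ holding the common value $f_v(b,b;a)$. If $K$ is satisfiable, then (P1) gives a model with $z=b$. Conversely, if a model has $z\prec a$, then all its tables lie in $\mathcal M_{b,a}$, and $K$ is satisfiable by (P2). Moreover, $\Gamma'_K$ always has the model in which every table is the projection onto $w$. Hence $K$ is satisfiable iff all $\{z\}$-minimal models satisfy $z\prec a$.

For several formulas $K_i$, take the disjoint union of their theories and minimise the corresponding atoms $z_i$. The minimal models are the combinations of minimal models of the parts. A Boolean combination of the statements "$K_i$ is satisfiable" is therefore true iff the same combination of the statements $z_i\prec a$ is entailed. ∎

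**Lemma 3.7.** *If (Sel) holds, there are a selector $\zeta$ on $\mathcal P$ and values $c_1\prec c_2$ such that $f(c_1,c_2)\succeq c_{\zeta(f)}$ for all binary $f\in\mathcal P$.*

*Proof.* Let $\xi$ witness (Sel), and define a selector on $\mathcal P^\circ$ by $\eta(h)=\xi(h^e)$. If $h$ is descending, then so is $h^e$ by (1), and thus $\eta(h)=1$.

Call $(u,v)\in M^2$ *good* for a binary $h$ if $h(u,v)\preceq u$. Among the binary $h\in\mathcal P^\circ$ with $\eta(h)=2$, which include the second projection, choose one with the most good pairs. It is not descending, so some pair $(c,v)$ is not good. Put $d=h(c,v)$.

Every binary $h'\in\mathcal P^\circ$ with $\eta(h')=2$ satisfies $h'(c,d)\succ c$. Otherwise, consider $h'(x,h(x,y))$. By Lemma 2.2, $\eta$ selects its second argument. By (1), it keeps all good pairs of $h$, and it gains $(c,v)$. This contradicts the choice of $h$.

For $i=1,2$, choose a binary $h_i\in\mathcal P^\circ$ with $\eta(h_i)=i$ such that $c_i=h_i(c,d)$ is as low as possible. Then $c_1\preceq c\prec c_2$. For each binary $k\in\mathcal P^\circ$, Lemma 2.2 gives $\eta(k(h_1,h_2))=\eta(k)$, and hence $k(c_1,c_2)\succeq c_{\eta(k)}$.

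Put $\zeta(f)=\eta(f^\circ)$. On $M$, the operation $f^\circ$ is $f$ followed by a unary polymorphism. By (1), we get $f(c_1,c_2)\succeq f^\circ(c_1,c_2)\succeq c_{\zeta(f)}$. ∎

**Lemma 3.8.** *If (Sel) holds, then $\mathrm{MIN}(\mathcal L)$ is $\Pi_2^p$-hard for conclusions $z\prec a$ with $z\in\Theta$.*

*Proof.* Given a 3-CNF $K$, a set $P$ of its variables, and $v_0\in P$, it is $\Pi_2^p$-hard to decide whether $v_0$ is false in all $P$-minimal models of $K$ [12]. (Variables introduced by conversion to 3-CNF are left varying.)

Take $\zeta,c_1,c_2$ from Lemma 3.7. Let $z_v$ be the atom of $\Gamma_K$ holding $f_v(c_1,c_2)$, and put $\Theta=\{z_v:v\in P\}$. We have $s_\alpha(z_v)=c_{\alpha(v)}$, so $s_\alpha\le s_\beta$ iff $\alpha\le\beta$ on $P$. For an arbitrary model $s$, the assignment $\alpha(v)=\zeta(f_v)$ satisfies $K$ by (P2), and $s_\alpha\le s$ by Lemma 3.7.

Consequently, the $\Theta$-minimal models are exactly the models $s$ with $s_\alpha\le s\le s_\alpha$ for some $P$-minimal $\alpha$. So $v_0$ is false in all $P$-minimal models iff $z_{v_0}\prec c_2$ is entailed. ∎

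*Proof of Theorem 3.1.* The complexity assertions follow from Lemmas 3.4–3.6 and 3.8, together with the general bounds noted in Section 2.

To see that the cases are exclusive, suppose that both conditions hold. Take $\zeta,c_1,c_2$ from Lemma 3.7, and let $g$ witness (Cyc) for $c_1\prec c_2$. Regard $g$ as an operation with $\ell+1$ arguments. By cyclicity, $\zeta$ must select the last one. Then $g(c_1,\dots,c_1;c_2)\succeq c_2$, a contradiction.

Condition (Cyc) is decidable by Lemma 2.1. For (Sel), it suffices to show that a map $\xi$ which is defined on the operations of arity at most three and respects minors extends to a selector. Given an $m$-ary $f$, call $X\subseteq\{1,\dots,m\}$ *large* if $\xi$ selects the first argument of the binary minor sending $X$ to $1$ and its complement to $2$. The ternary minors show that exactly one part of every partition into three possibly empty parts is large. So the large sets form an ultrafilter. Let $\xi(f)$ be the position generating it. This extension respects minors. ∎

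## 4 Minimal Entailment with Fixed Atoms

Circumscription usually admits a third sort of atom. In the problem $\mathrm{MIN}^{\mathrm{fix}}(\mathcal L)$, an instance also contains a set $\Phi$ of *fixed* atoms, disjoint from $\Theta$. The relation $r\le s$ now additionally requires that $r$ and $s$ agree on $\Phi$.

Let $\mathcal L^c$ be $\mathcal L$ with the additional premisses $p=a$, for atoms $p$ and $a\in V$. Such a premiss can be removed by making $p$ fixed and replacing $\psi$ by $(p=a)\to\psi$. So we may work in $\mathcal L^c$. In this section, $\mathcal P$, $T_m$, and $\mathcal M_{b,a}$ refer to $\mathcal L^c$. All polymorphisms are then idempotent, and (∗) remains true.

**Definition 4.1.** A polymorphism $t(x,y;w,w')$ is *anchored* if $t(x,y;x,y)=x$. We write $\tilde t(x,y;w)=t(x,y;w,w)$ and consider the following condition.

- **(Fix)** There are $b\prec a$ and a selector $\xi$ on $\mathcal M_{b,a}$ such that $\xi(\tilde t)=1$ whenever $t$ is anchored and $\tilde t\in\mathcal M_{b,a}$.

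**Theorem 4.1.** *Under the assumptions of Theorem 3.1, $\mathrm{MIN}^{\mathrm{fix}}(\mathcal L)$ is coNP-complete if $\mathcal L^c$ satisfies (Cyc), $\Pi_2^p$-complete if $\mathcal L^c$ satisfies (Fix), and $\Theta_2^p$-complete otherwise. The cases are exclusive and decidable.*

*Proof.* The cases are exclusive because no selector can be defined on a cyclic operation. Decidability follows as before. Under (Cyc), the proof of Lemma 3.5 applies with $D_p=\{s(p)\}$ for $p\in\Phi$. If (Cyc) fails, Lemma 3.6 gives $\Theta_2^p$-hardness. Two assertions remain.

*Hardness under (Fix).* We reduce from the truth of $\forall X\exists Y\,K$, where $K$ is a 3-CNF. For each $v\in X$, extend $\Gamma'_K$ by a copy of $T_4$ with table $t_v$, and enforce $\tilde t_v=f_v$. Fix the atoms holding $t_v(u,u';u,u')$ for $u\ne u'$. Minimise only the atom $z$ holding $f_v(b,b;a)$. Let $\psi$ say that if $t_v(x_1,x_2;x_1,x_2)$ is a projection for every $v\in X$, then $z\prec a$.

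Suppose that the quantified formula is true, and let $s$ be a minimal model satisfying the antecedent of $\psi$. Its projections define an assignment to $X$. Extend it to a satisfying assignment $\alpha$. The model $s_\alpha$, extended by $t_v=x_{\alpha(v)}$, agrees with $s$ on $\Phi$ and has $z=b$. Thus $s(z)\preceq b\prec a$.

Suppose instead that an assignment $\alpha$ to $X$ has no satisfying extension. Let $s$ be the model in which all tables of $\Gamma'_K$ are the projection onto $w$, and $t_v(x_1,x_2;w_1,w_2)=w_{\alpha(v)}$. It falsifies $\psi$. In a strictly smaller model, all tables of $\Gamma'_K$ would lie in $\mathcal M_{b,a}$. Moreover, $t_v$ would be anchored if $\alpha(v)=1$, and $t_v(x_2,x_1;w_2,w_1)$ would be anchored if $\alpha(v)=2$. So $\xi(f_v)=\alpha(v)$ for all $v\in X$, contradicting (P2). Hence $s$ is minimal.

*Membership in $\Theta_2^p$ if (Fix) fails.* We first note that (Sel) fails too. Otherwise, take $\zeta,c_1,c_2$ from Lemma 3.7. On $\mathcal M_{c_1,c_2}$, the map $\zeta$ never selects the parameter, so it restricts to a selector. For an anchored $t(x,y;w,w')$, it selects $x$ or $w$. If also $\tilde t\in\mathcal M_{c_1,c_2}$, it must select $x$. This gives (Fix).

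For $z\in\Theta$ and a stable pair $(b,a)$, let $R$ be the set of pairs $(r,r')$ of models that agree on $\Phi$ and satisfy $r(z)=b$ and $r'(z)=a$. Put
$$R_p=\{(r(p),r'(p)):(r,r')\in R\}.$$
These sets, for all choices of $z,b,a$, are described by polynomially many NP statements. By the argument of Lemma 3.4, it suffices to test minimality in polynomial time when they are given.

Let $s$ be a model with $s(z)=a$, and define
$$D_p=\{u:(u,s(p))\in R_p,\text{ and }u\preceq s(p)\text{ if }p\in\Theta\}.$$
The models in $D$ are exactly the models $r\le s$ with $r(z)=b$. By (∗) and Lemma 3.3, it suffices to show that $D$ is cyclic if no factor is empty. A *witness* for $u\in D_p$ is a pair in $R$ with values $(u,s(p))$ at $p$.

For $f\in\mathcal M_{b,a}$, the polynomial $f^\sharp(\cdot\,;s)$ preserves $D$. Indeed, it respects the bounds by (1), and applying it to both components of witnesses for the arguments gives a witness for the value.

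Suppose that $\mathcal C(D)_p$ has no cyclic member, and take its selector from Lemma 3.1. Via $f\mapsto f^\sharp(\cdot\,;s(p))|_{D_p}$, it induces a selector $\xi$ on $\mathcal M_{b,a}$. Since (Fix) fails, there is an anchored $t$ such that $f=\tilde t$ lies in $\mathcal M_{b,a}$ and $\xi(f)=2$. Since (Sel) fails, there is a descending $h\in\mathcal P$ with $\xi_f(h)=2$. By Lemma 2.2,
$$f_1(x,y;w)=f(x,h(x,y);w)\quad\text{satisfies}\quad\xi(f_1)=2.$$
With $\delta=\delta_{f(b,b;a)}$, put
$$t_1(x,y;w,w')=\delta\bigl(t(x,h(x,y);w,h(w,w')),\,w\bigr).$$
Then $t_1$ is anchored and $\tilde t_1=f_1^\sharp$. As $h$ is descending, we also have $t_1(x,y;w,w')\preceq\max(x,w)$.

Let $u\in D_p$ have the witness $(r,r')$. We claim that the unary polynomial $g=t_1(\cdot,r;s,r')$ preserves $D$. Let $u'\in D_q$ have the witness $(k,k')$, and consider the pair of models
$$\bigl(t_1(k,r;s,r'),\ t_1(k',r';s,r')\bigr).$$
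They agree on $\Phi$ and take the values $(b,a)$ at $z$, so the pair lies in $R$. Since $t_1$ is anchored and $k'(q)=s(q)$, its values at $q$ are $(g_q(u'),s(q))$. If $q\in\Theta$, then also $g_q(u')\preceq\max(u',s(q))\preceq s(q)$. This proves the claim.

As $r'(p)=s(p)$, we have $g_p=f_1^\sharp(\cdot,u;s(p))$. So all sections of $f_1^\sharp(\cdot,\cdot\,;s(p))$ on $D_p$ belong to $\mathcal C(D)_p$. Lemma 3.1 gives $\xi(f_1)=1$, a contradiction. By Lemma 3.2, $D$ is cyclic. ∎

## 5 Consequences for Calculi and Concrete Logics

We now return to the setting of [13]. There, $\mathcal L$ is an ordinary finite-valued logic with a set $\mathcal I$ of minimised values. It has connectives $\mathbf I$ and $\mathbf C$ expressing membership and non-membership in $\mathcal I$. A sequent $\Sigma;\Gamma\Rightarrow\Delta;\Theta$ is true if every $(\Theta\cup\Sigma)$-minimal model of $\Gamma$ that maps $\Sigma$ into $\mathcal I$ satisfies a member of $\Delta$. The relation $\models^{\mathcal I}_{\mathcal L}$ is the special case in which $\Sigma=\emptyset$ and all atoms are minimised.

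**Corollary 5.1.** *In the three cases of Theorem 3.1, the truth of such sequents is, respectively, (1) in coNP, (2) NP-hard and in $\Theta_2^p$, and (3) $\Pi_2^p$-complete. The upper bounds also hold for $\models^{\mathcal I}_{\mathcal L}$. So do the lower bounds, provided that some formula $\tau(\bar p,\bar q)$ takes every truth value as $\bar p$ ranges over $\mathcal I$ and $\bar q$ over $V\setminus\mathcal I$.*

*Proof.* Sequents are special instances of $\mathrm{MIN}(\mathcal L)$. Conversely, non-trivial bounds and the conclusions $z\prec a$ of our reductions are expressed by $\mathbf C$.

Given $\tau$, replace each varying atom by a copy of $\tau$ in fresh atoms, and add the premisses $\mathbf Ip_i$ and $\mathbf Cq_j$. Each fresh atom is then equally normal in all models, so minimising it has no effect. ∎

Next, we measure the cost of the third layer of a calculus. A *relative proof system* is a sound and complete proof system for $\mathrm{MIN}(\mathcal L)$ whose proofs may quote valid sequents and refutable anti-sequents of $\mathcal L$ and of classical logic. Apart from the correctness of these quotations, proofs must be checkable in polynomial time. A quotation contributes only its length to the size of a proof.

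**Corollary 5.2.** *Assume that the polynomial hierarchy does not collapse. Then:*

1. *$\mathrm{MIN}(\mathcal L)$ has a relative proof system with polynomial-size proofs iff (Sel) fails.*
2. *$\mathrm{MIN}(\mathcal L)$ has a polynomial-time translation into classical validity iff (Cyc) holds.*

*The "if" directions need no complexity assumption.*

*Proof.* Suppose that (Sel) fails. Given an instance and any family $E=(E_p)$ of subsets of $V$, the Cook–Levin construction gives a classical formula $\chi_E$ in polynomial time. It is valid iff every model of $\Gamma$ passing the test of Theorem 3.2, run with $E$, satisfies $\psi$. A single rule now suffices:
$$\frac{\{\Gamma\dashv p\neq a\}_{p,\ a\in E_p}\qquad\{\Gamma\vdash p\in E_p\}_p\qquad\vdash\chi_E}{\Gamma\Rightarrow\psi;\Theta}$$
Here $\dashv$ denotes non-consequence. The first two groups of premisses can be written as many-sided anti-sequents and sequents of $\mathcal L$. They hold iff each $E_p$ is the set of possible values of $p$. So the rule is sound and complete.

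Conversely, polynomial-size relative proofs put $\mathrm{MIN}(\mathcal L)$ into $\Sigma_2^p$. Under (Sel), this implies $\Sigma_2^p=\Pi_2^p$. The second assertion follows from Lemmas 3.5 and 3.6. ∎

**Example 5.1.** Priest's three-valued logic and the four-valued logics of Arieli and Avron satisfy (Sel). In each of them, $\{\mathbf t,\mathbf f\}$ is defined by a bound together with $p\lor\neg p$. On this set, polymorphisms preserve all Boolean relations and are therefore projections. This defines a selector $\xi$.

The formula $(p\land\neg p)\lor\neg q$ has the models $(\mathbf t,\mathbf f)$ and $(\mathbf b,\mathbf t)$. A descending polymorphism with $\xi=2$ would produce from them a model with $p\ne\mathbf b$ and $q=\mathbf t$. No such model exists.

**Example 5.2.** Let $V=\{\mathbf f,\mathbf b,\mathbf t\}$ and $\mathcal I=\{\mathbf b\}$. Let $\rho$ consist of the triples over $\{\mathbf t,\mathbf f\}$ with exactly one $\mathbf t$. It is well known that only projections preserve $\rho$ on $\{\mathbf t,\mathbf f\}$. We consider three constraint languages, each having one relation besides the bounds. Satisfiability is NP-complete in all of them.

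1. For $\rho$ itself, let $g(\bar x;w)$ be $w$ if $w\ne\mathbf b$, and $\mathbf t$ otherwise. This witnesses (Cyc), so minimal entailment is coNP-complete.

2. For $\rho\cup\{(\mathbf b,\mathbf b,\mathbf b)\}$, let $h(x,y)$ be $y$ if $y\ne\mathbf b$, and $x$ otherwise. Both $h(x,y)$ and $h(y,x)$ are descending polymorphisms, so (Sel) fails. Suppose that $g$ witnesses (Cyc) for $\mathbf f\prec\mathbf b$. For complementary tuples $\bar u,\bar u'\in\{\mathbf t,\mathbf f\}^\ell$, the triple $(g(\bar u;\mathbf b),g(\bar u';\mathbf b),g(\mathbf f,\dots,\mathbf f;\mathbf b))$ lies in the relation, and hence in $\rho$. So $g(\cdot\,;\mathbf b)$ is a cyclic Boolean operation preserving $\rho$, which is impossible. Minimal entailment is $\Theta_2^p$-complete.

3. For $\rho$ together with all triples containing $\mathbf b$, restriction to $\{\mathbf t,\mathbf f\}$ defines a selector. A descending polymorphism whose second argument is selected would map $(\mathbf t,\mathbf f,\mathbf f)$ and $(\mathbf b,\mathbf t,\mathbf t)$ to a triple outside the relation. So (Sel) holds, and minimal entailment is $\Pi_2^p$-complete.

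The second case also occurs for ordinary logics with $\mathbf I$ and $\mathbf C$. Add two new normal values for truth and falsity, designate only the former, and turn the relation into a connective taking these two values. The same argument applies.

Finally, the second case requires ties between truth values. Suppose that $\preceq$ is a linear order. If $\mathcal P$ has a cyclic member, then (Cyc) holds. Otherwise, take $U$, $\chi$, and $\xi$ as in the proof of Lemma 3.1. Let $u$ be the least element of $U$, and let $v\in U$ satisfy $\chi(v)\ne\chi(u)$. Every descending $t\in\mathcal P$ has $t^\circ(u,v)=u$, so $\xi(t)=1$ and (Sel) holds.

## 6 Conclusion

We classified minimal entailment with varying atoms and Boolean conclusions over all finite-valued logics, both with and without fixed atoms. Without fixed atoms, a logic either simulates classical circumscription, or the possible values of single atoms suffice to test minimality in polynomial time. In the latter case, one rule with polynomially many monotonic premisses can replace the case distinctions of the calculus of [13].

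Three questions remain. The first is to classify $\models^{\mathcal I}_{\mathcal L}$ when varying atoms cannot be simulated. The second is to treat preferences with incomparable truth values. The third is to locate the polynomial-time cases under (Cyc) when conclusions are restricted to clauses.
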